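# Dual Approximation Policy Optimization Needs Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual Approximation Policy Optimization (DAPO) is analyzed for finite action sets but implemented with Gaussian policies. We ask which action distributions let its KL version converge, and answer this for a class containing the Gaussian, Laplace and Student-t laws. For exact minimization of the actor loss, we give a necessary and sufficient step-size condition for global convergence. With geometric step sizes, Laplace and Student-t actors converge linearly to the optimal value. Gaussian actors need not converge to it, and we determine their worst-case error floor exactly. Under general function approximation, a small actor loss guarantees near-optimality, uniformly over geometric schedules, if and only if the tails are polynomial. In that case the floor is linear in the loss, and no assumption on policy ratios is needed.

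## 1 Introduction

Policy mirror descent (PMD) has a mature tabular theory. Constant step sizes give sublinear convergence, and geometrically growing ones give linear convergence (Xiao, 2022; Johnson et al., 2023). The linear rate extends to parametrized policies up to an error floor (Yuan et al., 2023; Alfano et al., 2023). Xiong, Fazel and Xiao (2024) connected this theory to practice through DAPO. Its main instance, DAPO-KL, fits the mirror descent target in reverse KL divergence. It contains MDPO (Tomar et al., 2020) and Soft Actor-Critic (SAC; Haarnoja et al., 2018).

However, their guarantee does not cover the Gaussian actor in their experiments. It assumes that $\pi^\star/\pi^{(k+1)}$ and $\pi^{(k)}/\pi^{(k+1)}$ are bounded. With continuous actions, the first condition fails for a deterministic optimal policy, and the second fails whenever a Gaussian loses variance.

In this paper, we ask *which action distributions allow DAPO-KL to find an optimal policy*. Let the actor add scaled noise with density proportional to $e^{-U}$ to a learned mean. We prove that exact DAPO-KL converges on every smooth MDP if and only if
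$$\liminf_{k\to\infty}\ \frac{U\big(\sqrt{1+\eta_0+\dots+\eta_{k-1}}\big)}{\eta_k}=0 .$$
Student-t actors meet this condition with step sizes growing like any positive power of $k$. Gaussian actors fail it for every geometric schedule. With entropy regularization and a Gaussian actor, SAC is the only member of the DAPO-KL family whose error always vanishes with the temperature.

In addition, we remove the policy-ratio assumption from the function approximation guarantee of Xiong et al. (2024) for actors with polynomial tails. The dependence on the actor error improves from $\sqrt{\epsilon}$ to $\epsilon$. No other actor in our class admits such a guarantee.

## 2 Preliminaries

### 2.1 Markov Decision Processes

An MDP has a finite state space $\mathcal S$, actions in $\mathbb R^n$, transition kernel $\mathcal P$, costs $c(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. We write $V^\pi$, $Q^\pi$ and $d^\pi_\rho$ for the value, the Q-value and the discounted state-visitation distribution from $\rho$. The expectation of $q$ under $\pi_s$ is $\langle q,\pi_s\rangle$. The performance difference lemma (Kakade and Langford, 2002) reads
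$$V^\pi_\rho-V^{\tilde\pi}_\rho=H\,\mathbb E_{s\sim d^\pi_\rho}\langle Q^{\tilde\pi}_s,\pi_s-\tilde\pi_s\rangle .\tag{1}$$

For $\alpha\in(0,2]$, the MDP is **$\alpha$-smooth** with constant $L$ if, for all $s$ and all $V\in[0,H]^{\mathcal S}$, the function $q(a)=c(s,a)+\gamma\,\mathbb E_{s'\sim\mathcal P(s,a)}V_{s'}$ is continuous and
$$|q(a+h)+q(a-h)-2q(a)|\le L\|h\|^\alpha .\tag{2}$$
Lipschitz models have $\alpha=1$, and models with bounded second derivatives have $\alpha=2$. Since $q$ is bounded, $\alpha$ can always be lowered. No convexity is assumed.

We fix a compact convex set $\mathcal C\ni0$ of diameter $D$. We assume that it contains a global minimizer $a^\star_s$ of each optimal Q-function $Q^\star_s$. The policy $\pi^\star$ plays $a^\star_s$.

### 2.2 Location–Scale Actors

Let $X$ be a real random variable with density proportional to $e^{-U}$, where
$$U(x)=bx^2+\int_{(0,\infty)}\log(1+yx^2)\,\mathsf m(dy)<\infty\tag{3}$$
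for some $b\ge0$ and some nonnegative measure $\mathsf m$. We assume $M:=\mathbb E|X|^\alpha<\infty$. Define
$$W(x)=xU'(x)=2bx^2+\int\frac{2yx^2}{1+yx^2}\,\mathsf m(dy),\qquad \omega=\lim_{x\to\infty}W(x).$$
Then $U(x)/x^2\to b$ and $U(x)/\log x\to\omega$ as $x\to\infty$. We call the tails *Gaussian* if $b>0$ and *polynomial* if $\omega<\infty$.

**Example 2.1** (Gaussian). $U(x)=x^2/2$.

**Example 2.2** (Exponential power). $U(x)=|x|^p$ with $0<p<2$, obtained from $\mathsf m(dy)\propto y^{-1-p/2}dy$. Here $b=0$ and $\omega=\infty$. The Laplace law has $p=1$.

**Example 2.3** (Student-t). $U(x)=\frac{\nu+1}2\log(1+x^2/\nu)$ with $\nu>\alpha$. Here $\omega=\nu+1$. After lowering $\alpha$, our upper bounds cover every $\nu>0$, including the Cauchy law.

The class $\Pi$ consists of the laws of $(\mu_i+\sigma_iX_i)_{i\le n}$, where $\mu\in\mathcal C$, $\sigma\in(0,1]^n$, and the $X_i$ are independent copies of $X$. Up to a constant, the negative entropy of such a law is
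$$R(\pi)=\sum_i\log(1/\sigma_i)\ge0.$$

## 3 Policy Optimization with Location–Scale Actors

Fix a temperature $\tau\in[0,1]$ and step sizes $\eta_k>0$ with $\beta_k:=\tau\eta_k\le1$. Let $V^\pi_\tau$ be the value for the one-step cost $c(s,a)+\tau R(\pi_s)$, and put
$$q^{(k)}_s(a)=c(s,a)+\gamma\,\mathbb E_{s'\sim\mathcal P(s,a)}V^{(k)}_{\tau,s'}.$$
The DAPO-KL loss at state $s$ is
$$D_{\rm KL}\Big(\pi\,\Big\|\,(\pi^{(k)}_s)^{1-\beta_k}\exp(-\eta_kq^{(k)}_s)/Z^{(k)}_s\Big).$$
Up to an additive constant it equals $\eta_kJ_{k,s}(\pi)$, where
$$J_{k,s}(\pi)=\langle q^{(k)}_s,\pi\rangle+\tau R(\pi)+\frac{1-\beta_k}{\eta_k}D_{\rm KL}(\pi\,\|\,\pi^{(k)}_s).\tag{4}$$
The case $\tau=0$ is MDPO, and $\beta_k=1$ is SAC.

All runs start from $\mu=0$ and $\sigma=(1,\dots,1)$. A run is **exact** if $\pi^{(k+1)}_s$ is a global minimizer of $J_{k,s}$ over $\Pi$ for all $k$ and $s$. This is DAPO-KL with an exact critic, a fully supported state distribution, and an unrestricted network producing $(\mu,\sigma)$. Minimizers exist because $J_{k,s}$ is continuous and diverges as any $\sigma_i\to0$. We measure the error by
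$$\mathcal E_k=\max_s\,(V^{(k)}_s-V^\star_s).$$

### 3.1 The Barrier and Its Instantiations

Our results are expressed through two sequences:
$$T_0=1,\quad T_{k+1}=(1-\beta_k)T_k+\eta_k,\qquad\quad B_k=\frac{(1-\beta_k)\,U(T_k^{1/\alpha})}{\eta_k}.\tag{5}$$
Since $1-\tau T_{k+1}=(1-\beta_k)(1-\tau T_k)$, we have $\tau T_k\le1$, and $T_k$ is nondecreasing.

Informally, the scale of the actor shrinks to about $T_k^{-1/\alpha}$ near a local minimum. The *barrier* $B_k$ is then what (4) charges for moving to a distant action. The unprojected update would gradually build up mass at a better distant action. Projection onto $\Pi$ discards that progress at every step.

The table summarizes the consequences of Section 4.1 for $\tau=0$ and $\alpha=2$.

| Actor | Converges on all 2-smooth MDPs iff | $\eta_k=(k+1)^\theta$ works iff | $B_k$ for $\eta_k=r^k$, $r>1$ |
|---|---|---|---|
| Gaussian | $\limsup\eta_k/T_k=\infty$ | never | $\Theta(1)$ |
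| Exponential power | $\limsup\eta_k/T_k^{p/2}=\infty$ | $\theta>p/(2-p)$ | $\Theta(r^{-(1-p/2)k})$ |
| Student-t | $\limsup\eta_k/\log(1+T_k)=\infty$ | $\theta>0$ | $\Theta(kr^{-k})$ |

### 3.2 Comparison with Existing Guarantees

The error floor of Xiong et al. (2024) contains the term $(1+C_\rho)(\epsilon_{\rm actor}+\sqrt{2\epsilon_{\rm actor}})$, where $C_\rho$ bounds the policy ratios. Sherman et al. (2025) compete with the best policy in a class, but require finite actions, convexity of the class and gradient dominance. The class $\Pi$ is not convex.

For continuous actions, Zorba and Valko (2026) study squashed Gaussian actors with fixed covariance. They obtain a best-iterate rate $O(K^{-1/5})$ up to approximation errors, provided that the temperature dominates the curvature of the critic. Bedi et al. (2022) treat Cauchy policies and prove convergence to stationarity.

Our bounds concern the last iterate and the global optimum. They allow learned scales, zero temperature and multimodal Q-functions, and they contain no term for the mismatch between $\Pi$ and the mirror descent target. Unlike the last two papers, we do not analyze the gradient steps used to reduce the actor loss.

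## 4 Convergence Analysis

Throughout this section the MDP is $\alpha$-smooth. The proofs are in Appendices C and D.

### 4.1 Analysis of Exact DAPO-KL

**Theorem 4.1** (Upper Bound). *In an exact run, $\mathcal E_{\tau,k}:=\max_s(V^{(k)}_{\tau,s}-V^\star_s)$ is nonincreasing, is at least $\mathcal E_k$, and satisfies*
$$\mathcal E_{\tau,k+1}\le\gamma\,\mathcal E_{\tau,k}+Cn\Big(B_k+\frac{\log(2+\eta_k)}{\eta_k}\Big).$$
*The constant $C$ depends only on $U,\alpha,L,D$.*

**Theorem 4.2** (Lower Bound). *There is a constant $C_0=C_0(U,\alpha,\gamma)\ge2$ with the following property. For all $\delta\in(0,1]$ and $\bar T\ge C_0$, there is an $\alpha$-smooth MDP $\mathcal M_{\delta,\bar T}$ with three states, $n=1$, $\mathcal C=[-2,2]$ and $L$ independent of $\delta$. If $\tau\le1/(2\bar T)$ and*
$$B_k\ge C_0\big(\delta+1/T_k+\tau\log T_k\big)\quad\text{for all }k<K\text{ with }T_k>\bar T,\tag{6}$$
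*then every exact run on this MDP has $\mathcal E_K\ge\gamma\delta/4$.*

**Corollary 4.3** (Characterization of Convergence). *Consider exact runs.*

*(a) Let $\tau=0$. Then $\mathcal E_k\to0$ on every $\alpha$-smooth MDP if and only if $\liminf_kB_k=0$.*

*(b) Let $\tau=0$, $\alpha=2$ and $\eta_k=\eta_0r^k$ with $r>1$. Then $\mathcal E_k\to0$ on every 2-smooth MDP if and only if $b=0$. If $b>0$, a single MDP keeps $\mathcal E_k$ above a positive constant for all $k$ and all $\eta_0$.*

*(c) Let $\alpha=2$ and $\eta_k=\beta/\tau$, with $\beta\in(0,1]$ fixed. Then $\lim_{\tau\downarrow0}\limsup_k\mathcal E_k=0$ on every 2-smooth MDP if and only if $\beta=1$ or $b=0$.*

Xiong et al. (2024) use Gaussian actors with $\beta$ between $0.4$ and $0.7$. By part (c), exact minimization separates these choices from SAC in the worst case.

The theorems also determine rates. For the convergent schedules in the table, Theorem 4.1 gives $\mathcal E_K=O(\sum_{k<K}\gamma^{K-k}B_k)$. Theorem 4.2, with $\delta$ a small multiple of $B_K$, gives worst-case error $\Omega(B_K)$ for a fixed, sufficiently large $L$. The worst-case rate is therefore $\Theta(B_K)$ for polynomial schedules. The same holds for geometric schedules whenever $\lim B_{k+1}/B_k>\gamma$.

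### 4.2 The Error Floor of Gaussian Actors

**Theorem 4.4** (Sharp Gaussian Floor). *Let $U(x)=x^2/2$, $\tau=0$, $\alpha=2$ and $r:=\limsup_kT_{k+1}/T_k\in(1,\infty)$. Suppose that the functions in (2) satisfy $q(a+h)+q(a-h)-2q(a)\le L_+\|h\|^2$. Then every exact run has*
$$\lim_{k\to\infty}\mathcal E_k\le\frac{L_+D^2}{2r(1-\gamma)} .$$
*For every such schedule, there are one-state MDPs on which the ratio of the two sides is arbitrarily close to one.*

The growth ratio of the step sizes thus sets the floor of a Gaussian actor, and their overall size plays no role.

### 4.3 Analysis with General Function Approximation

Now let $\tau=0$. The distributions $\pi^{(k)}_s\in\Pi$ may come from any function class and any optimizer, using a critic $\widehat Q^{(k)}$. We keep versions of the first two assumptions of Xiong et al. (2024) and drop their third, the bound on policy ratios.

**(A1)** For all $k$, we have $\mathbb E_{s\sim d^{(k)}_\rho}\|\widehat Q^{(k)}_s-Q^{(k)}_s\|_\infty\le\epsilon_{\rm critic}$ and
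$$\mathbb E_{s\sim d^{(k)}_\rho}D_{\rm KL}\Big(\pi^{(k+1)}_s\,\Big\|\,\pi^{(k)}_s\exp(-\eta_k\widehat Q^{(k)}_s)/Z^{(k)}_s\Big)\le\eta_k\epsilon_{\rm actor}.$$

**(A2)** There is $\vartheta>1$ such that $d^\star_\rho\le\vartheta d^{(k)}_\rho$ and $d^{(k+1)}_\rho\le\vartheta d^{(k)}_\rho$ for all $k\ge0$.

For uniform $\rho$, (A2) always holds with $\vartheta=|\mathcal S|H$, because $d^\pi_\rho\ge(1-\gamma)\rho$.

**Theorem 4.5** (Linear Convergence with Polynomial Tails). *Suppose that $\omega<\infty$ and that (A1) and (A2) hold. If $\eta_0\ge1$ and $\eta_{k+1}\ge\frac{\vartheta}{\vartheta-1}\eta_k$, then for all $K\ge1$,*
$$V^{(K)}_\rho-V^\star_\rho\le CnK^3\Big(1-\frac1\vartheta\Big)^K+\frac{(1+\omega)\,\vartheta^2\,(\epsilon_{\rm actor}+2\epsilon_{\rm critic})}{1-\gamma}.$$
*The constant $C$ depends only on $U,\alpha,L,D,\gamma,\vartheta$. The bound still holds if the loss in (A1) is replaced, at each state, by its excess over the infimum on $\Pi$.*

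The floor does not depend on $n$, $L$ or $D$. The next result shows that polynomial tails are necessary.

**Theorem 4.6** (Failure for All Lighter Tails). *Suppose that $\omega=\infty$, and fix $r>1$. There are a three-state $\alpha$-smooth MDP with uniform $\rho$ and a constant $\Delta>0$ with the following property. For every $\epsilon>0$ and all sufficiently large $\eta_0$, some run with $\eta_k=\eta_0r^k$ satisfies (A1) with $\epsilon_{\rm critic}=0$ and $\epsilon_{\rm actor}=\epsilon$, yet*
$$V^{(k)}_\rho-V^\star_\rho\ge\Delta\qquad\text{for all }k.$$
*If $b>0$, every exact run has these properties.*

## 5 Conclusions

For location–scale actors, the tail of the noise determines whether DAPO-KL converges. Exact minimization with geometric step sizes requires tails heavier than Gaussian. Robustness to approximation errors requires polynomial tails, and then the usual error and mismatch assumptions suffice.

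These are worst-case results, and we report no experiments. They concern diagonal scales that may tend to zero. Full covariance matrices, mixtures, and the computational cost of the actor step remain to be studied.

## A Related Work

**PMD and policy iteration.** Treating a large mirror step as an approximate greedy step is an established technique (Bhandari and Russo, 2021; Johnson et al., 2023). We use it in Theorem 4.1. The last step in the proof of Theorem 4.5 follows Xiao (2022) and Xiong et al. (2024). The new ingredients are two-sided control of the actor's scale and the matching lower bounds. The case $\beta=1$ of Corollary 4.3(c) corresponds to the soft policy iteration theorem of Haarnoja et al. (2018). Ju and Lan (2022) develop PMD for general action spaces.

**Gaussian and heavy-tailed policies.** Premature convergence of Gaussian policies and the mode-seeking behavior of reverse KL are well documented (Abdolmaleki et al., 2018; Chan et al., 2022). The accumulation of curvature in a Gaussian precision is familiar from variational inference (Khan and Rue, 2023). Heavy tails have been proposed for escaping local optima by Schaul et al. (2011) and Kobayashi (2019). We know of no earlier necessary and sufficient condition for global convergence in terms of tails and step sizes.

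**Inexact mirror descent.** Schlisselberg et al. (2025) show that entropic online mirror descent can require exponentially accurate updates, whereas other regularizers tolerate polynomial errors. We keep the entropy and obtain robustness from the actor class. Huang et al. (2026) study loss of coverage and its prevention by approximate PMD in contextual bandits.

## B Technical Lemmas

Both $U$ and $W$ are continuous, strictly increasing, concave functions of $x^2$ that vanish at zero. We have
$$U(\theta x)\le\max\{1,\theta^2\}\,U(x),\qquad W\le2U.\tag{7}$$
Integrability of $e^{-U}$ forces $\omega>1$. Hence $\mathbb Ee^{\kappa U(X)}<\infty$ for some $\kappa\in(0,1)$. Integration by parts gives $\mathbb EW(X)=1$ and $\mathbb E[|X|^\alpha W(X)]=(1+\alpha)M$.

The density of $X$ is even and strictly decreasing in $|x|$. Therefore $\mathbb P(|m+tX|\le x)<\mathbb P(|tX|\le x)$ whenever $m\ne0$ and $t,x>0$. This gives Anderson's inequality:
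$$\mathbb Ef(m+tX)>\mathbb Ef(tX)\qquad(m\ne0)\tag{8}$$
for every continuous, even, nonconstant $f$ that is nondecreasing in $|x|$ and has finite expectations.

Put $G(m,t)=\mathbb EU(m+tX)$ and $g(t)=\mathbb EW(tX)=t\,\partial_tG(0,t)$. In one dimension, the KL divergence of the law $(\mu',\sigma')$ relative to $(\mu,\sigma)$ is
$$I(m,t)=\log(1/t)+G(m,t)-G(0,1),\qquad m=\frac{\mu'-\mu}{\sigma},\quad t=\frac{\sigma'}\sigma .$$
In dimension $n$ it is the sum of these terms over the coordinates.

**Lemma B.1** (Geometry of the Actor Class). *After decreasing $\kappa$ if necessary, the following hold, with positive constants depending only on $U$.*

1. *For $0\le t_1\le t_2$, we have $G(m,t_2)-G(m,t_1)\le G(0,t_2)-G(0,t_1)$.*
2. *For $t\le1$, we have $t^2\le g(t)\le1-\kappa(1-t^2)$. For $t\ge1$, we have $g(t)\ge1$.*
3. *For $t=e^{-\ell}\le1$, we have $\kappa\ell^2/(2+\ell)\le I(m,t)\le\ell+U(m)$.*
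4. *For all $m$ and $t>0$, we have $I(m,t)\ge\kappa'U(|m|+t)-C$.*

*Proof.* (1) The map $z\mapsto U(\sqrt z)$ is a Bernstein function, meaning that it is nonnegative with a completely monotone derivative. The exponential of its negative is therefore the Laplace transform of a positive measure (Schilling et al., 2012, Chapters 1 and 3). That measure has no atom at zero, since $e^{-U}$ is integrable. So $X$ is a scale mixture of centered Gaussians, and its characteristic function $\varphi$ is nonincreasing on $[0,\infty)$.

Now use the identities
$$\log(1+yx^2)=2\int_0^\infty(1-\cos\zeta x)\,\frac{e^{-\zeta/\sqrt y}}{\zeta}\,d\zeta,\qquad \mathbb E\cos\big(\zeta(m+tX)\big)=\cos(\zeta m)\,\varphi(\zeta t).$$
Frequency $\zeta$ contributes $\cos(\zeta m)[\varphi(\zeta t_1)-\varphi(\zeta t_2)]$ to the increment of $G$, with a nonnegative weight. This is largest at $m=0$. The contribution of $bx^2$ does not depend on $m$.

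(2) The function $z\mapsto g(\sqrt z)$ is concave and strictly increasing, with values $0$ at $0$ and $1$ at $1$. Comparing chord slopes gives the claim for any $\kappa\le g(\sqrt2)-1$.

(3) Part 1 with $t_1=0$ gives $G(m,t)\le U(m)+G(0,1)$, which is the upper bound. By (8) and part 2,
$$I(m,t)\ge I(0,t)=\int_t^1\frac{1-g(x)}x\,dx\ge\kappa(\ell-1+e^{-\ell}).$$
Now apply $e^{-\ell}\ge(2-\ell)/(2+\ell)$.

(4) The Donsker–Varadhan inequality gives $I(m,t)\ge\kappa G(m,t)-\log\mathbb Ee^{\kappa U(X)}$. By symmetry, $G(m,t)\ge\mathbb P(X\ge1)\,U(|m|+t)$. ∎

**Lemma B.2** (Smoothing). *Let $q$ be bounded and continuous and satisfy (2), and let $\pi\in\Pi$. Setting $\sigma_i$ to zero changes $\langle q,\pi\rangle$ by at most $\frac12LM\sigma_i^\alpha$, whatever the other scales are. Moreover,*
$$|\sigma_i\,\partial_{\sigma_i}\langle q,\pi\rangle|\le2LM\sigma_i^\alpha.$$

*Proof.* Averaging over the other coordinates preserves (2), so assume $n=1$. Let
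$$Y=\tfrac12\big[q(\mu+\sigma X)+q(\mu-\sigma X)\big]-q(\mu).$$
Then $|Y|\le\frac L2\sigma^\alpha|X|^\alpha$ and $\langle q,\pi\rangle-q(\mu)=\mathbb EY$. Differentiating the density, which (7) justifies, gives $\sigma\partial_\sigma\langle q,\pi\rangle=\mathbb E[Y(W(X)-1)]$. Its absolute value is at most $\frac L2(2+\alpha)M\sigma^\alpha$. ∎

## C Convergence Analysis of Exact DAPO-KL

When $k$ and $s$ are fixed we drop them from the notation. We write $(\mu,\sigma)$ for the parameters of $\pi^{(k)}_s$ and $(\mu',\sigma')$ for those of $\pi^{(k+1)}_s$. The constant $C$ may change from line to line.

### C.1 Proof of Theorem 4.1

**Lemma C.1** (Monotonicity). *In an exact run,*
$$0\le V^{(k+1)}_{\tau,s}\le\min_\Pi J_{k,s}\le V^{(k)}_{\tau,s}\le H.$$

*Proof.* We have
$$\langle q^{(k)}_s,\pi^{(k+1)}_s\rangle+\tau R(\pi^{(k+1)}_s)\le\min J_{k,s}\le J_{k,s}(\pi^{(k)}_s)=V^{(k)}_{\tau,s}.$$
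The left side is the regularized evaluation operator of $\pi^{(k+1)}$ applied to $V^{(k)}_\tau$. This operator is a monotone contraction, so its iterates from $V^{(k)}_\tau$ decrease to $V^{(k+1)}_\tau$. The outer bounds follow from $R\ge0$ and $R(\pi^{(0)}_s)=0$. ∎

In particular, every $q^{(k)}_s$ satisfies (2).

**Lemma C.2** (Decay of the Scale). *In an exact run, every scale of $\pi^{(k)}_s$ satisfies $\sigma_i^{-\alpha}\le C_1T_k$, where $C_1=\max\{1,2LM/\kappa\}$. Only the smoothness constant at state $s$ is used.*

*Proof.* We use induction on $k$, and the case $k=0$ is clear. Put $t=\sigma_i'/\sigma_i$. If $t\ge1$, the claim follows from $T_{k+1}\ge T_k$.

If $t<1$, then $\sigma_i'$ can be increased, and doing so cannot decrease $\eta J$. By Lemma B.1(1), this remains true when $G(m,\cdot)$ is replaced by $G(0,\cdot)$. Differentiating and applying Lemma B.2 gives
$$2LM\eta\,(\sigma_i')^\alpha\ge1-(1-\beta)g(t)\ge\beta+(1-\beta)\kappa(1-t^\alpha)\ge\kappa\big(1-(1-\beta)t^\alpha\big).$$
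Hence $(\sigma_i')^{-\alpha}\le(1-\beta)\sigma_i^{-\alpha}+2LM\eta/\kappa\le C_1T_{k+1}$. ∎

**Lemma C.3** (Cost of a Jump). *Let $\pi^{(k)}_s\in\Pi$ be arbitrary, and suppose that $q=q^{(k)}_s$ satisfies (2). For every $x\in\mathcal C$,*
$$\eta\min_\Pi J\le\eta\,q(x)+Cn\log(2+\eta)+\beta R(\pi^{(k)}_s)+(1-\beta)\sum_iU\Big(\frac{x_i-\mu_i}{\sigma_i}\Big).$$

*Proof.* Evaluate (4) at mean $x$ and scales $\sigma_i(1+\eta)^{-1/\alpha}$. Lemma B.2 bounds the first term of $\eta J$ by $\eta q(x)+nLM/2$. The function $R$ increases by $\frac n\alpha\log(1+\eta)$. Lemma B.1(3) bounds the KL divergence by $\frac n\alpha\log(1+\eta)$ plus the displayed sum. ∎

*Proof of Theorem 4.1.* Lemma C.1 gives monotonicity, and $R\ge0$ gives $\mathcal E_k\le\mathcal E_{\tau,k}$. Apply Lemma C.3 with $x=a^\star_s$, for which $q^{(k)}_s(x)\le V^\star_s+\gamma\mathcal E_{\tau,k}$.

By Lemma C.2 and (7), each $U$-term is at most $CU(T_k^{1/\alpha})$. If $\tau>0$, then $T_k\le1/\tau=\eta/\beta$, so
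$$\beta R(\pi^{(k)}_s)\le\frac{n\beta}\alpha\log\frac{C_1\eta}{\beta}\le Cn\log(2+\eta).$$
If $\tau=0$, this term vanishes. Dividing by $\eta$ and using Lemma C.1 completes the proof. ∎

### C.2 Proof of Theorem 4.2

Let $\chi$ be smooth, odd and nondecreasing, with $\chi(a)=a$ on $[-\frac12,\frac12]$ and $\chi=1$ on $[1,\infty)$. Let $w$ be smooth, even and nondecreasing in $|a|$, with $w=0$ on $[-1,1]$ and $w=1$ outside $(-2,2)$. Put
$$u=\tfrac12(|\chi|^\alpha+\chi^2),\qquad f_\lambda=u-\lambda w,\qquad A=\gamma/4 .$$
The MDP $\mathcal M_{\delta,\bar T}$ is defined as follows.

- State 1 has cost $Au(a)$. It moves to state 2 with probability $\frac12(1+\delta)(1-\gamma)w(a)$, and otherwise to state 3.
- State 2 is absorbing with cost $w(a/h)$, where $h=h(\bar T)$ is chosen in Step 1.
- State 3 is absorbing with cost $\frac12$.

Second differences of $|a|^\alpha$ with increment $z$ are $O(|z|^\alpha)$, so the MDP is $\alpha$-smooth. Its constant does not depend on $\delta$, and at state 1 it does not depend on $h$ either.

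At state 3 the scale stays equal to one, so $V^{(k)}_{\tau,3}=H/2$. It follows that
$$q^{(k)}_1=\gamma H/2+Af_{\lambda_k},\qquad \lambda_k=(1+\delta)\big(1-2V^{(k)}_{\tau,2}/H\big).\tag{9}$$
Here $|\lambda_k|\le1+\delta$, and hence $f_{\lambda_k}\ge-\delta$. Also $V^\star_2=0$, attained at $a=0$, and $V^\star_1=\gamma H/2-A\delta$, attained at $a=2$.

***Step 1: state 2 is learned late.*** Suppose that $T_k\le\bar T$. For $j<k$ we have $1-\tau T_{j+1}\ge\frac12$. Hence $\beta_j<1$ and
$$\tilde\eta_j:=\frac{\eta_j}{1-\beta_j}=\frac{T_{j+1}-T_j}{1-\tau T_{j+1}},\qquad\sum_{j<k}\tilde\eta_j\le2\bar T.$$
Let $I_j=D_{\rm KL}(\pi^{(j+1)}_2\|\pi^{(j)}_2)$. Comparing $\pi^{(j+1)}_2$ with $\pi^{(j)}_2$ in (4) gives
$$I_j/\tilde\eta_j\le(V^{(j)}_{\tau,2}-V^{(j+1)}_{\tau,2})/H.$$
Thus $\sum_{j<k}I_j/\tilde\eta_j\le1$. It follows that $\sum I_j\le2\bar T$ and, by Cauchy–Schwarz, that $\sum\sqrt{I_j}\le\sqrt{2\bar T}$.

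By Lemma B.1(3), step $j$ lowers the log-scale by at most $I_j/\kappa+\sqrt{2I_j/\kappa}$. The density of $\pi^{(k)}_2$ is therefore bounded by a constant depending only on $U$ and $\bar T$. Choose $h$ so that any such density gives $[-2h,2h]$ probability at most $\frac12$. Then
$$T_k\le\bar T\quad\Longrightarrow\quad V^{(k)}_2\ge H/2\ \text{ and }\ \lambda_k\le0.\tag{10}$$

***Step 2: the local minimum at state 1.*** From here on, constants depend only on $U,\alpha,\gamma$. Let $F_\lambda(\mu,\sigma)=\mathbb Ef_\lambda(\mu+\sigma X)$ for $|\lambda|\le2$ and $\sigma\le1$. We claim that there are $\varepsilon_0,c_1>0$ such that, whenever $\lambda\le0$ or $|\mu|+\sigma\le\varepsilon_0$,
$$F_\lambda(\mu,\sigma)>F_\lambda(0,\sigma)\ \text{ if }\mu\ne0,\qquad\quad \sigma\,\partial_\sigma F_\lambda(0,\sigma)\ge c_1\sigma^\alpha.\tag{11}$$

For $\lambda\le0$, the first inequality is (8). Otherwise, apply (8) to $\frac12|\chi|^\alpha$. The remainder $\frac12\chi^2-\lambda w$ has a uniformly bounded second derivative, equal to one on $[-\frac12,\frac12]$. For small $\varepsilon_0$, its expectation is therefore even and convex in $\mu\in[-\varepsilon_0,\varepsilon_0]$, and so it is smallest at $\mu=0$.

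For the second inequality,
$$\sigma\,\partial_\sigma F_\lambda(0,\sigma)=\mathbb E[\sigma Xf_\lambda'(\sigma X)]\ge\frac\alpha2\sigma^\alpha\,\mathbb E\big[|X|^\alpha;\,|X|\le\tfrac12\big]-C\max\{\lambda,0\}\,\mathbb P(|X|\ge1/\sigma).$$
The last probability is $o(\sigma^\alpha)$ because $M<\infty$. This proves (11).

Integrating (11) in $\sigma$, and using $|f_\lambda(a)|\le C|a|^\alpha$, we obtain
$$0\le F_\lambda(0,\sigma)\le C\sigma^\alpha\qquad(\sigma\le\varepsilon_0).\tag{12}$$

***Step 3: the actor stays at the local minimum.*** Let $(\mu_k,\sigma_k)$ be the parameters at state 1, and put $c_0=\min\{1,\alpha Ac_1/2\}$. We prove by induction that
$$\mu_k=0,\qquad\sigma_k^{-\alpha}\ge c_0T_k\qquad(k\le K).\tag{13}$$
This holds for $k=0$. Assume it for some $k<K$. We take $C_0$ large enough that $(c_0\bar T)^{-1/\alpha}\le\varepsilon_0$.

We first check that (11) applies with $\lambda=\lambda_k$ at the next iterate $(\mu',\sigma')$. If $T_k\le\bar T$, this follows from (10). Suppose instead that $T_k>\bar T$ and $|\mu'|+\sigma'>\varepsilon_0$. By Lemma B.1(4), (7) and (13), the KL term of the step is at least
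$$\kappa'U(\varepsilon_0/\sigma_k)-C\ge c_2U(T_k^{1/\alpha}),$$
provided that $C_0$ is large. Now use $f_{\lambda_k}\ge-\delta$, $R\ge0$, (12), (13) and Lemma C.2:
$$\begin{aligned}J(\pi^{(k+1)}_1)-J(\pi^{(k)}_1)&\ge c_2B_k-A\delta-C\sigma_k^\alpha-\tau\log(1/\sigma_k)\\&\ge c_2B_k-C\big(\delta+1/T_k+\tau\log T_k\big).\end{aligned}$$
By (6), this is positive for large $C_0$, which contradicts minimality.

Thus (11) applies. Since also $I(m,t)\ge I(0,t)$, we get $\mu'=0$. The scale $\sigma'$ can be decreased, so $\partial_{\sigma'}J\le0$. With $t=\sigma'/\sigma_k$, this yields
$$Ac_1\eta\,(\sigma')^\alpha\le1-(1-\beta)g(t).$$

- If $t\le1$, the right side is at most $1-(1-\beta)t^2\le\frac2\alpha(1-(1-\beta)t^\alpha)$. Hence $(\sigma')^{-\alpha}\ge(1-\beta)\sigma_k^{-\alpha}+c_0\eta\ge c_0T_{k+1}$.
- If $t>1$, the right side is at most $\tau\eta$. Hence $\tau>0$ and $(\sigma')^{-\alpha}\ge c_0/\tau\ge c_0T_{k+1}$.

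This proves (13).

***Step 4: conclusion.*** If $T_K\le\bar T$, the error at state 2 is at least $H/2$ by (10). Otherwise $\mu_K=0$ and $\sigma_K\le\varepsilon_0$. The computation in (9), applied to unregularized values, gives $V^{(K)}_1=\gamma H/2+AF_\lambda(0,\sigma_K)$ for some $|\lambda|\le2$. By (12),
$$V^{(K)}_1\ge\gamma H/2=V^\star_1+\gamma\delta/4.\qquad∎$$

### C.3 Proof of Corollary 4.3

(a) Suppose that $B_k\to0$ along a subsequence. Since $U(T_k^{1/\alpha})\ge U(1)>0$, we have $\eta_k\to\infty$ along it. By Theorem 4.1, the monotone limit satisfies $\mathcal E_\infty\le\gamma\mathcal E_\infty$, so it is zero. Conversely, if $\liminf B_k>0$, then $\inf_kB_k>0$. Condition (6) then holds for all $K$ once $\delta$ and $1/\bar T$ are small enough.

(b) Here $T_k\to\infty$ and $T_k/\eta_k\to1/(r-1)$, so $B_k\to b/(r-1)$. Apply part (a). For $k\ge1$ we also have $B_k\ge bT_k/\eta_k\ge b/r$, while $T_0\le\bar T$. Hence $\delta$ and $\bar T$ can be chosen independently of $\eta_0$.

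(c) For $k\ge1$ we have $\beta/\tau\le T_k\le1/\tau$, and therefore
$$(1-\beta)\,b\le B_k\le\frac{1-\beta}\beta\,\tau\,U(\tau^{-1/2}).$$
The right side tends to $(1-\beta)b/\beta$ as $\tau\downarrow0$. If this limit is zero, apply Theorem 4.1. Otherwise fix $\delta$ and $1/\bar T$ small. Since $\tau\log T_k\le\tau\log(1/\tau)\to0$, Theorem 4.2 applies for all small $\tau$. ∎

### C.4 Proof of Theorem 4.4

***Step 1: upper bound.*** For Gaussian $\pi$, the heat equation gives
$$\sigma_i\,\partial_{\sigma_i}\langle q,\pi\rangle=\sigma_i^2\,\partial^2_{\mu_i}\langle q,\pi\rangle\le L_+\sigma_i^2.$$
Since $g(t)=t^2$, the argument of Lemma C.2 now yields $(\sigma_i')^{-2}\le\sigma_i^{-2}+L_+\eta$. Hence $\sigma_i^{-2}\le1+L_+T_k$ at iteration $k$.

The function $Q^\star_s-\frac{L_+}2\|\cdot\|^2$ is concave. So for some vector $z$ and all $x$,
$$Q^\star_s(x)\le V^\star_s+z^\top(x-a^\star_s)+\tfrac{L_+}2\|x-a^\star_s\|^2.$$
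Because $a^\star_s$ is a global minimizer, $z=0$.

Apply Lemmas C.1 and C.3 with $x=a^\star_s+(\mu-a^\star_s)/r\in\mathcal C$, and use $q^{(k)}_s\le Q^\star_s+\gamma\mathcal E_k$:
$$\mathcal E_{k+1}\le\gamma\mathcal E_k+\frac{L_+D^2}{2r^2}+\frac{1+L_+T_k}{2\eta_k}\Big(1-\frac1r\Big)^2D^2+\frac{Cn\log(2+\eta_k)}{\eta_k}.$$
Since $r>1$, we have $T_k\to\infty$, and $\eta_k/T_k\to r-1$ along a subsequence. Passing to the limit along it gives $(1-\gamma)\mathcal E_\infty\le L_+D^2/(2r)$.

***Step 2: lower bound.*** Fix $0<\lambda<1/(r-1)$, and choose $\theta\in(0,1)$ with $\lambda(r-1)<\theta^2$. For small $h>0$, let $\phi$ be even, constant on $[1,\infty)$, and determined by $\phi(0)=0$ and
$$\phi'(a)=\max\{\min\{a,2h-a\},\,-\lambda a,\,a-1\}\qquad(0\le a\le1).$$
Then $\phi'$ is Lipschitz, $|\phi'|\le1$, and $\phi''\le1$ almost everywhere. The minimum of $\phi$ is attained at $1$. As $h\to0$,
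$$-\phi(1)\to\int_0^1\min\{\lambda a,1-a\}\,da=\frac{\lambda}{2(1+\lambda)}.$$

Take one state with cost $c(a)=\phi(a/D)-\phi(1)$, and set $\mathcal C=[0,D]$ and $L_+=D^{-2}$. For large $D$, the following two facts hold.

1. For all $k$, we have $\lambda L_+\eta_k\le\theta\big(1+\theta L_+(T_k-1)\big)$. Indeed, $\lambda\eta_k\le\theta^2(T_k-1)$ for all but finitely many $k$, and a small $L_+$ handles the rest.
2. For all $\sigma\le1$, we have $\mathbb E[\sigma Xc'(\sigma X)]\ge\theta L_+\sigma^2$. Indeed, $ac'(a)=L_+a^2$ for $|a|\le hD$, and $ac'(a)\ge-\lambda L_+a^2$ everywhere.

Suppose that $\mu_k=0$ and $\sigma_k^{-2}\ge1+\theta L_+(T_k-1)$, as is true for $k=0$. By fact 1, the function $\eta_kc(a)+a^2/(2\sigma_k^2)$ is even and strictly increasing in $|a|$. Hence (8) gives $\mu_{k+1}=0$. The condition $\partial_{\sigma'}J\le0$ and fact 2 then give $\sigma_{k+1}^{-2}\ge\sigma_k^{-2}+\theta L_+\eta_k$. This closes the induction.

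Therefore $\sigma_k\to0$ and $\mathcal E_k\to-H\phi(1)$. Let $h\to0$ and $\lambda\to1/(r-1)$. The limiting error approaches $H/(2r)$, which is the stated bound because $L_+D^2=1$. ∎

## D Convergence Analysis with Function Approximation

### D.1 Proof of Theorem 4.5

Define $J_{k,s}$ by (4) with the true $Q^{(k)}_s$, which satisfies (2). Put
$$\xi_{k,s}=J_{k,s}(\pi^{(k+1)}_s)-\min_\Pi J_{k,s}\ge0,\qquad\epsilon=\epsilon_{\rm actor}+2\epsilon_{\rm critic},\qquad\varrho=1-1/\vartheta.$$
Replacing $Q^{(k)}_s$ by $\widehat Q^{(k)}_s$ changes $J_{k,s}$ by at most $\|\widehat Q^{(k)}_s-Q^{(k)}_s\|_\infty$. The excess of the KL loss over its infimum is at most the loss itself. Hence either form of (A1) gives $\mathbb E_{s\sim d^{(k)}_\rho}\xi_{k,s}\le\epsilon$.

***Step 1: the loss controls the decrease in entropy.*** Let $\bar\sigma_i=\sigma_i(1+\eta)^{-1/\alpha}$. Let $\bar\pi\in\Pi$ have mean $\mu'$ and scales $\max\{\sigma_i',\bar\sigma_i\}$.

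Consider a coordinate with $\sigma_i'<\bar\sigma_i$, and raise its scale to $\bar\sigma_i$. By Lemma B.2, the term $\eta\langle Q^{(k)}_s,\cdot\rangle$ increases by at most $LM$. By Lemma B.1(1), the KL term increases by at most $G(0,1)-\log(\bar\sigma_i/\sigma_i')$. Since $J(\bar\pi)\ge J(\pi^{(k+1)}_s)-\xi$, we obtain
$$\sum_i\max\{0,\log(\bar\sigma_i/\sigma_i')\}\le\eta\xi+n\big(LM+G(0,1)\big).$$
Consequently,
$$R(\pi^{(k+1)}_s)\le R(\pi^{(k)}_s)+Cn\log(2+\eta_k)+\eta_k\xi_{k,s}.\tag{14}$$

***Step 2: the entropy controls the cost of a jump.*** Since $W\le\omega$, we have $U(D/\sigma_i)\le U(D)+\omega\log(1/\sigma_i)$. Lemma C.3 with $x=a^\star_s$ gives
$$\min_\Pi J_{k,s}\le\langle Q^{(k)}_s,\pi^\star_s\rangle+\zeta_{k,s},\qquad\zeta_{k,s}=\frac{Cn\log(2+\eta_k)+\omega R(\pi^{(k)}_s)}{\eta_k}.$$
Sum (14) over the earlier iterations, starting from $R(\pi^{(0)}_s)=0$. By (A2), $\mathbb E_{s\sim d^\star_\rho}\xi_{j,s}\le\vartheta\epsilon$. The step sizes satisfy $\sum_{j<k}\eta_j\le(\vartheta-1)\eta_k$ and $\eta_k\ge\varrho^{-k}$. Since $\log(2+x)/x$ is decreasing,
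$$\mathbb E_{s\sim d^\star_\rho}\zeta_{k,s}\le Cn(k+1)^2\varrho^k+\omega\vartheta^2\epsilon.\tag{15}$$

***Step 3: recursion.*** Let $e_k=V^{(k)}_\rho-V^\star_\rho$ and
$$\Delta_s=\langle Q^{(k)}_s,\pi^{(k+1)}_s-\pi^{(k)}_s\rangle-\xi_{k,s}.$$
We have $\langle Q^{(k)}_s,\pi^{(k+1)}_s\rangle-\xi_{k,s}\le\min J_{k,s}\le\langle Q^{(k)}_s,\pi^{(k)}_s\rangle$. Together with Step 2, this gives
$$\Delta_s\le0,\qquad\Delta_s+\langle Q^{(k)}_s,\pi^{(k)}_s-\pi^\star_s\rangle\le\zeta_{k,s}.\tag{16}$$
The first inequality in (16), (A2) and (1) imply
$$\mathbb E_{s\sim d^\star_\rho}\Delta_s\ge\vartheta\,\mathbb E_{s\sim d^{(k+1)}_\rho}\Delta_s\ge\vartheta(1-\gamma)(e_{k+1}-e_k)-\vartheta^2\epsilon.$$
Average the second inequality in (16) over $d^\star_\rho$, and use (1) and (15):
$$e_{k+1}\le\varrho\,e_k+Cn(k+1)^2\varrho^k+(1+\omega)\vartheta H\epsilon.$$
Unrolling this recursion, with $e_0\le H$ and $\sum_k\varrho^k=\vartheta$, proves the theorem. ∎

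### D.2 Proof of Theorem 4.6

We use $\mathcal M_{\delta,\bar T}$ and runs whose means are all zero. With $Q=Q^{(k)}_s$, the actor loss at a state equals
$$\eta_k\big(J(\pi^{(k+1)}_s)-Q(0)\big)+\log\big\langle e^{-\eta_k(Q-Q(0))},\,\pi^{(k)}_s\big\rangle.\tag{17}$$
At states 2 and 3 we have $Q\ge Q(0)$, so the second term is nonpositive. By (10), the same holds at state 1 for $k=0$.

At state 1 for $k\ge1$, equation (9) shows that $Q-Q(0)$ is nonnegative on $[-1,1]$ and at least $-A\delta$ elsewhere. Markov's inequality gives $\mathbb P(|X|\ge x)\le Ce^{-\kappa U(x)}$. So the second term of (17) is at most
$$\log\big(1+Ce^{A\delta\eta_k-\kappa U(1/\sigma_k)}\big).\tag{18}$$

***Step 1: any actor with $\omega=\infty$.*** Take $\delta=1$ and $\bar T=C_0$. At every state, set $\mu_k=0$ and $\sigma_{k+1}=\sigma_ke^{-\epsilon\eta_k/2}$. By Lemmas B.1(3) and B.2, the first term of (17) is at most
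$$\tfrac12\epsilon\eta_k+\tfrac12LM\eta_ke^{-\alpha\epsilon\eta_k/2}.$$
For $k\ge1$ we have $\log(1/\sigma_k)\ge\epsilon\eta_k/(2r)$. Since $U(x)/\log x\to\infty$, the exponent in (18) is negative for all $k\ge1$ once $\eta_0$ is large. Thus every loss is at most $\epsilon\eta_k$ for large $\eta_0$.

At $k=0$, the error at state 2 is at least $H/2$. For $k\ge1$ and large $\eta_0$, we have $\sigma_k\le\varepsilon_0$, so (12) gives error at least $A\delta$ at state 1. We may therefore take $\Delta=A\delta/3$.

***Step 2: exact runs when $b>0$.*** Here $X$ has all moments, and a 2-smooth MDP is $\alpha$-smooth, so we may take $\alpha=2$. Choose $\delta$ and $\bar T$ as in Corollary 4.3(b), and decrease $\delta$ until $A\delta\le\kappa bc_0/r$.

An exact run has mean zero at state 1 by (13), and at the other states by (8). Lemma C.3 with $x=0$ bounds the first term of (17) by $C\log(2+\eta_k)$. For $k\ge1$, (13) gives
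$$U(1/\sigma_k)\ge bc_0T_k\ge bc_0\eta_k/r,$$
so (18) is bounded by a constant.

Every loss is therefore at most $C\log(2+\eta_k)$, which is below $\epsilon\eta_k$ for large $\eta_0$. Finally, Theorem 4.2 gives $V^{(k)}_\rho-V^\star_\rho\ge A\delta/3$ for all $k$. ∎
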